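# EdgePerceptron: Optimal Recovery of High-Dimensional Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the latent points of a random geometric graph can be recovered from its adjacency matrix when their dimension grows with the graph. With $n$ vertices, dimension $d$ and edge density $p$, recovery is known to be impossible once $d$ exceeds roughly $np$. Below this threshold, spectral guarantees give a mean squared error of order $d/(np)$ up to logarithms, and the optimal error was not known. We show that for points on the sphere it is
$$\Theta\Big(\frac{d^2}{n^2p^2\log(1/p)}\Big),$$
with absolute constants, throughout the range $\log^{10}n\le d\le np/\log^{10}n$. The upper bound is attained in polynomial time, by linearizing the problem once at a spectral estimate and then running a perceptron on the edges. The lower bound holds for every estimator.

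## 1 Introduction

Suppose that $n$ items have hidden feature vectors and that we observe only which pairs of items are similar. Graph embedding, latent space models of networks and sensor localization all ask us to recover the vectors from such data. The basic model is the random geometric graph, in which two random points are joined when they are close. Because feature vectors often have many coordinates, recent work lets the dimension $d$ grow with $n$.

That work has located the threshold for recovery up to logarithmic factors. Spectral methods succeed when $d$ is well below the average degree $np$ [12, 13], and every method fails when $d$ is well above it [15]. It leaves open how well the points can be recovered below the threshold. This paper answers that question.

As an example, suppose we want root mean squared error $\epsilon$. The spectral guarantees ask for an average degree of about $d/\epsilon^2$. We show that, up to logarithms, $d/\epsilon$ is necessary and sufficient. This is the degree needed to locate one vertex when all the others are known.

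### 1.1 Notation and Problem Statement

Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere $\mathbb S\subset\mathbb R^d$. For $p\in(0,1/2]$, choose $\tau\ge0$ with $\mathbb P(\langle x_1,x_2\rangle\ge\tau)=p$, and put
$$A(z,x)=\mathbf 1\{\langle z,x\rangle\ge\tau\},\qquad \bar A=A-p.$$
An estimator knows $d$ and $p$ and observes $A(x_i,x_j)$ for all $i\ne j$. Following [15], we measure the error in the inner products:
$$R(n,d,p)=\inf_{\widehat X}\ \frac{d}{n(n-1)}\sum_{i\ne j}\mathbb E\big(\widehat X_{ij}-\langle x_i,x_j\rangle\big)^2 .$$
The estimator $\widehat X=0$ has risk $1$. We also consider the error in the positions, up to an orthogonal map $Q$:
$$R_{\rm pos}(n,d,p)=\inf_{\hat x}\ \mathbb E\min_{Q}\frac1n\sum_i|\hat x_i-Qx_i|^2 .$$

Throughout, $z$ and $x$ are independent uniform points, $t=\langle z,x\rangle$, $a=t-\tau$ and $A=A(z,x)$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $t$. Set
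$$L=\log\frac1p,\quad \Lambda=\log n,\quad \lambda=\mathbb E[At],\quad a_0=\frac1{\sqrt{dL}},\quad \kappa^2=\frac d{npL},\quad \delta=\frac d{np\sqrt L}=\sqrt L\,\kappa^2 .$$

Vectors carry the Euclidean norm $|\cdot|$. Matrices carry the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. For $f:\mathbb S\to\mathbb R^d$, let $\|f\|_r$ be the $L^r$ norm of $|f|$, and let
$$\Sigma_f=\mathbb E[f(z)f(z)^\top],\qquad \|f\|_*=\sqrt{d\,\|\Sigma_f\|}\ \ge\ \|f\|_2 .$$
The letters $c,C$ and the relation $\asymp$ involve only absolute constants. Except in the lower bound, we assume that $n$ exceeds an absolute constant and that
$$\Lambda^{10}\le d\le np/\Lambda^{10}. \tag{1}$$
The notation $o(1)$ is uniform over this range.

### 1.2 Comparison to a Naive Algorithm: Average the Neighbors

A spectral embedding places each vertex at a rescaled average of its neighbors. Suppose this average could use the true positions of the other vertices. The estimate $\frac1{(n-1)\lambda}\sum_{j>1}\bar A(x_1,x_j)x_j$ of $x_1$ is then unbiased, and its mean squared error is
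$$\frac{p(1-p)/\lambda^2-1}{n-1}\asymp\kappa^2 .$$

Averaging is wasteful because every edge adds variance, while only the pairs near the threshold react to a small displacement. Moving $x_1$ by a small distance $r$ changes about $np\sqrt L\,r$ of its edges. About $d$ changes are needed to detect a move in an unknown direction. This suggests that the true resolution is $r=\delta$.

The difficulty is that all the points are unknown. Errors $u_i$ in their positions enter the inner products through a quadratic term $\langle u_i,u_j\rangle$. If the errors share a direction, this term can be $\sqrt d$ times larger than for errors in general position, so an iteration that tracks only their size cannot control it. We use the fact that the errors of a suitable spectral estimate are spread over all directions, and that their square $\kappa^2$ is already $O(\delta)$. A single linearization therefore suffices, and the remaining problem is convex.

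### 1.3 Summary of Main Results and Paper Organization

We make three contributions. First, we give a polynomial-time estimator (Section 3), together with bounds on the accuracy and curvature of the linearized model it uses (Section 4). Second, we prove that its risk is $O(\delta^2)$ (Section 5). Third, we prove a matching lower bound (Section 6). Under (1), these give
$$R(n,d,p)\asymp R_{\rm pos}(n,d,p)\asymp\frac{d^2}{n^2p^2\log(1/p)} .$$
Complete proofs are in the appendices.

## 2 Related Work

The closest work concerns recovery in growing dimension. Li and Schramm [12] analyze spectral embedding for Gaussian latent vectors of at least polylogarithmic dimension. Their bound on the relative error is no smaller than $\kappa$. Liu, Mohanty, Schramm and Yang [13] bound the second eigenvalue in the spherical model. Mao and Zhang [15] use rate-distortion theory to show that the risk is bounded below by a constant when $d\gtrsim npL$. To our knowledge, neither the optimal rate below this threshold nor a guarantee that improves polynomially on the spectral rate was known. Detecting the presence of geometry [4] is a different problem.

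A second line of research fixes the dimension. It includes spectral estimates on the sphere [1], estimates from graph distances [2], and the reconstruction algorithm of Dani, Díaz, Hayes and Moore [5]. These results do not determine the dependence on a growing $d$.

When all points but one are known, our problem becomes halfspace learning, or one-bit compressed sensing. There the contrast between averaging [18] and consistent reconstruction [9, 14] is classical, and perceptron-type updates attain the faster rate up to logarithms [6, 16]. In our setting the measurement vectors are themselves unknown. Guarantees for one-bit matrix completion [7] rely on noise added before thresholding, which our model lacks.

Several of our tools have standard precedents. These include fresh batches and power steps [8, 10], Gauss–Newton linearization of a low-rank model [22], and the use of hypercontractivity to control spherical sections, due to Klartag and Regev [11].

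## 3 Recovery Algorithms

Fix a target set of at most $n/2$ vertices. From the remaining vertices, take disjoint batches $B_1,\dots,B_4$ of size $m=\lfloor n/8\rfloor$. We estimate the inner products within the target set. To cover all pairs, split the vertices into five nearly equal blocks and use each union of two blocks as a target set.

The algorithms define maps on $\mathbb S$. The value of a map at $z$ is computed from the edges that a vertex at $z$ would have to the batch vertices used so far. Every map can therefore be evaluated at an unused vertex from the graph alone.

### 3.1 Initialization: SpectralInit

The initialization is a spectral embedding followed by one power step on a fresh batch.

**Algorithm 1: SpectralInit**

1. Let $\mathbf a_z=(\bar A(z,x_j))_{j\in B_1}\in\mathbb R^m$.
2. Let $V\in\mathbb R^{m\times d}$ hold the top $d$ orthonormal eigenvectors of $\widehat\Gamma=\frac1m\sum_{i\in B_2}\mathbf a_{x_i}\mathbf a_{x_i}^\top$.
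3. Set $\widetilde F_0(z)=V^\top\mathbf a_z/(\lambda\sqrt{md})$ and $F_0=\widetilde F_0\mathbf 1\{|\widetilde F_0|\le2\}$.
4. Set $F_1(z)=\frac1{m\lambda}\sum_{j\in B_3}\bar A(z,x_j)F_0(x_j)$.
5. Return $F(z)=F_1(z)$ if $\frac12\le|F_1(z)|\le2$, and a fixed unit vector otherwise.

### 3.2 Refinement: EdgePerceptron

We now freeze $F$ and predict inner products by
$$[h](z,x)=\tfrac12\big(\langle h(z),F(x)\rangle+\langle F(z),h(x)\rangle\big),$$
which is linear in the unknown map $h$. The algorithm corrects $h$ whenever an edge is predicted to lie below the threshold.

Let $\Pi_z$ be the orthogonal projection onto $F(z)^\perp$. For an absolute constant $K\ge1$, fixed in Appendix C, put
$$g(y)=\mathbf 1\{y>0\}\Big(1+\frac y{a_0}\Big),\qquad \eta_k=\frac K{\lambda(k+k_0)},\qquad k_0=\Big\lceil\frac{4K}{\lambda a_0}\Big\rceil .$$

**Algorithm 2: EdgePerceptron**

1. Set $h_0=F/|F|^2$.
2. For $k=0,\dots,m-1$, let $x$ be the next vertex of $B_4$ and set
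$$h_{k+1}(z)=h_k(z)+\eta_k\,A(z,x)\,g\big(\tau-[h_k](z,x)\big)\,\Pi_zF(x).$$
3. Return $\widehat X_{ij}=[h_m](x_i,x_j)$, clipped to $[-1,1]$.

The projection preserves the normalization $\langle h_k(z),F(z)\rangle=1$. Each run costs $O(n^3)$ arithmetic operations and one eigendecomposition.

## 4 Bounds for the Linearized Model

This section states the three estimates used in the analysis. They are proved in Appendix B. Let $q=\lceil100\Lambda\rceil$. Applying a fixed orthogonal map to the values of $F$ does not change the output of Algorithm 2, so we may align $F$ with the truth.

**Lemma 1.** There is an event $\mathcal E$, determined by $B_1,B_2,B_3$ and of probability at least $1-Cn^{-10}$, on which the following holds after an orthogonal alignment of $F$. For some matrix $M$, the maps $u(z)=F(z)-z$ and $e(z)=M^{-1}F(z)-z$ satisfy
$$\|M-I\|+\|u\|_*+\|u\|_q\le C\kappa\Lambda .$$
Moreover, $\Xi:=\sqrt d\,\|\Sigma_e\|_F+\sqrt L\,\|e\|_{12}^2$ satisfies $\mathbb E[\Xi^2\mathbf 1_{\mathcal E}]\le C\delta^2$.

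The linearized model can undo $M$ exactly. Its accuracy therefore depends only on $\Xi$, whose bound has no extra logarithm. Let $\omega(t)=1+|t|\sqrt{d/L}$.

**Lemma 2.** On $\mathcal E$ there is a map $h^\circ$ with $\langle h^\circ,F\rangle=1$, $|h^\circ|\le C$ and $\|h^\circ-h_0\|_2\le C\kappa\Lambda$, such that $\xi=[h^\circ](z,x)-t$ satisfies
$$\mathbb E[\xi^2\mid z,t]\le\sigma_1(z)^2+\sigma_2(z,t)^2,$$
where
$$\|\sigma_1\|_2\le\frac{C\,\Xi}{\sqrt d},\qquad \|\sigma_2(\cdot,t)\|_3\le\frac{C\,\omega(t)\,\Xi}{\sqrt d}.$$

The third estimate says that a displacement of the points pushes many edges below the threshold, unless it is close to a rotation. The displacement need not be smooth or bounded. Put $\psi(y)=y\,g(y)$.

**Lemma 3.** Let $w\in L^2(\mathbb S;\mathbb R^d)$ satisfy $\langle w(z),z\rangle=0$ for all $z$. Let $B=\mathbb E[w(z)z^\top]$ and $\ell_0=\frac12(\langle w(z),x\rangle+\langle z,w(x)\rangle)$. Then
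$$\mathbb E\big[A\,\psi(-\ell_0-3a)\big]\ \ge\ c\lambda\big(\|w\|_2^2-d\,\|B-B^\top\|_F^2\big).$$

## 5 Analysis

We first state the guarantee and then explain where the rate comes from. The proof is in Appendix C.

**Theorem 1.** Under (1), Algorithms 1 and 2 satisfy, for all distinct target vertices $i,j$,
$$d\,\mathbb E\big(\widehat X_{ij}-\langle x_i,x_j\rangle\big)^2\le\frac{C\,d^2}{n^2p^2\log(1/p)} .$$

Adding $\Omega F$ to $h$, with $\Omega$ skew-symmetric, does not change $[h]$. We therefore track the expected squared distance $D_k$ from $h_k$ to the set of maps $h^\circ+\Omega F$. The proof establishes that
$$D_{k+1}\le(1-c_1\lambda\eta_k)D_k+C\lambda\eta_k\big(d\eta_k^2+\Xi^2\big). \tag{2}$$
The contraction comes from Lemma 3, and the term $\Xi^2$ comes from Lemma 2.

The remaining term is the sampling noise. An update that used every edge would add noise of order $p\eta_k^2$, which leads to the spectral rate. Here the noise from an edge far above the threshold is outweighed by the progress made in correcting it. What remains comes from edges within about $\eta_k$ of the threshold, and these have probability of order $d\lambda\eta_k$. The noise is thus cubic in the step size, and its contribution to $D_k$ decays as $k^{-2}$.

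## 6 Lower Bound

We now show that no estimator has a smaller order of risk.

**Theorem 2.** For all $n\ge2$, $p\le1/2$ and $d\ge C\log(1/p)$,
$$R(n,d,p)\ge\frac c{\log(1/p)}\min\Big\{1,\frac d{np}\Big\}^2 .$$

*Proof outline.* Reveal every point except $x_1$, together with a random point at distance about $r$ from $x_1$. The edges at $x_1$ then have conditional entropy $O(np\sqrt L\,r)$. If this is a small multiple of $d$, they cannot reveal the direction from the random point to $x_1$. Appendix D gives the details and also proves the following consequence.

**Corollary 1.** Under (1), $R(n,d,p)\asymp R_{\rm pos}(n,d,p)\asymp\delta^2$.

Suppose that $p\ge1/n$ and $d\ge\Lambda^{10}$, but $d>np/\Lambda^{10}$. Theorem 2 then gives $c\Lambda^{-21}\le R\le1$. Hence $R$ equals $\min\{1,d/(np)\}^2$ up to logarithmic factors for all $d\ge\Lambda^{10}$ and $p\ge1/n$.

## 7 Conclusion

We determined the optimal error for recovering a spherical random geometric graph, up to absolute constants, in the range (1). Up to logarithms it is the square of the spectral error, and it is attained in polynomial time. We have not determined the exact logarithmic factors when $d$ is within a polylogarithmic factor of $np$, and our upper bound does not cover $d<\log^{10}n$. The exponent $10$ was not optimized.

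## A Preliminaries for the Proofs

### A.1 The law of the inner product

This subsection needs only $d\ge CL$. The density of $t$ is $\varphi(t)=c_d(1-t^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$, and $\mathbb P(t\ge y)\le\exp(-dy^2/2)$ for $y\ge0$. In particular $\tau\le\sqrt{2L/d}\le1/4$.

Put $\rho=\varphi(\tau)$ and $a_1=1/(\sqrt d+d\tau)$. The derivative $(\log\varphi)'=-(d-3)t/(1-t^2)$ is decreasing. It has size $O(1/a_1)$ within distance $O(a_1)$ of $\tau$. Also, for $a\ge0$,
$$\varphi(\tau+a)\le\rho\exp\big(-(d-3)(2\tau a+a^2)/2\big).$$
Integrating gives $p\asymp\rho a_1$. Taking logarithms gives $L\asymp1+d\tau^2$, so $a_1\asymp a_0$. Therefore
$$\begin{aligned}
\varphi(\tau+a)&\ge c\rho &&(0\le a\le a_0),\\
\varphi(\tau+a)&\le C\rho\exp(-ca/a_0)&&(a\ge0),\\
\varphi(\tau+a)&\le\rho\exp(C|a|/a_0)&&(\text{all }a).
\end{aligned}\tag{3}$$

Direct integration gives $\lambda=\rho(1-\tau^2)/(d-1)$. Using also $pL\le1$, we obtain
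$$\rho\asymp\frac p{a_0}\asymp d\lambda,\quad \kappa^2\asymp\frac p{n\lambda^2},\quad \delta\asymp\frac{\sqrt d}{n\lambda},\quad \lambda^2\le\frac{Cp}d,\quad \frac dn\le\kappa^2. \tag{4}$$
Since $\omega(\tau+a)\le C(1+a/a_0)$ for $a\ge0$, (3) also gives
$$\varphi(t)\,\omega(t)^2\le C\rho\quad(t\ge\tau),\qquad \mathbb E[A\,\omega(t)^2]\le Cp. \tag{5}$$

### A.2 Spherical sections

Given $(z,t)$, we have $x=tz+\sqrt{1-t^2}\,v$, where $v$ is uniform on the unit sphere of $z^\perp$. A coordinate $\zeta$ of $v$ satisfies $\|\zeta\|_r\le\sqrt{r/(d-1)}$ for integers $r\ge1$. Given $t$ alone, the pair $(z,x)$ is exchangeable and each point is uniform.

For a vector- or matrix-valued map $\Phi$ on $\mathbb S$, let $\Phi_j$ be its component in the spherical harmonics of degree $j$, and let $\Phi_{\ge2}=\Phi-\Phi_0-\Phi_1$. Matrix values are measured in the Frobenius norm. The operator
$$T_t\Phi(z)=\mathbb E[\Phi(x)\mid z,t]$$
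multiplies $\Phi_j$ by $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$. These are the Funk–Hecke and Laplace formulas [23]. In particular $P_0=1$, $P_1=t$ and $P_2=(dt^2-1)/(d-1)$. The modulus of $t+\mathrm i\sqrt{1-t^2}\,\zeta$ is at most $\min\{1,|t|+|\zeta|\}$, so
$$\sup_{j\ge J}|P_j(t)|\le\Big(|t|+\sqrt{J/(d-1)}\Big)^J. \tag{6}$$

We also use hypercontractivity [3]: $\|\Phi_j\|_r\le(r-1)^{j/2}\|\Phi_j\|_2$ for $r\ge2$. The vector-valued case follows from the scalar case by Minkowski's inequality.

Put $t_1=20\sqrt{\Lambda/d}$. Then $\mathbb P(t>t_1)\le n^{-200}$ and $\tau+a_0\le t_1$. By Markov's inequality, every $f$ satisfies
$$\mathbb P(|f|>3\|f\|_q)\le n^{-100}. \tag{7}$$

**Lemma 4.** If $|\Phi|\le1$ and $|t|\le t_1$, then
$$\|T_t\Phi_{\ge2}\|_q\le\frac{C\Lambda^3}d\|\Phi_{\ge2}\|_2+Cn^{-100}.$$

*Proof.* For $1\le j<q^2$, hypercontractivity and (6) give $\|T_t\Phi_j\|_{2q}\le(C\Lambda^3/d)^{j/2}\|\Phi_j\|_2$. Summing over $2\le j<q^2$ gives the first term.

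Let $\Psi=\sum_{j\ge q^2}T_t\Phi_j$. By (6), $\|\Psi\|_2\le\exp(-q^2)$. Subtracting the lower degrees from $T_t\Phi$, which is bounded by $1$, shows that $\|\Psi\|_{2q}\le C$. Hölder's inequality now gives
$$\|\Psi\|_q\le\|\Psi\|_2^{1/(q-1)}\|\Psi\|_{2q}^{1-1/(q-1)}\le C\exp(-q).\qquad\square$$

### A.3 Concentration

**Fact 1.** Let $(f_j,f_j')$, $j\le m\le n$, be i.i.d. pairs of vectors in separable Hilbert spaces, with $|f_j|\le b$ and $|f_j'|\le b'$. With probability at least $1-n^{-10}$,
$$\Big\|\frac1m\sum_jf_j\otimes f_j'-\mathbb Ef_1\otimes f_1'\Big\|\le C\sqrt{\frac\Lambda m}\Big(b\,\|\mathbb Ef_1'\otimes f_1'\|^{1/2}+b'\|\mathbb Ef_1\otimes f_1\|^{1/2}\Big)+\frac{C\Lambda bb'}m .$$

This is the intrinsic-dimension Bernstein inequality [19, Theorem 7.3.1]. Adding a rank-one term of size $(bb')^2$ to the variance bound makes the intrinsic dimension at most $2m+1$. Finite-dimensional projections then extend the statement to Hilbert spaces.

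**Fact 2** [17]. Independent centered vectors $f_j$ in a Hilbert space with $|f_j|\le b$ satisfy, for $r\ge2$,
$$\Big(\mathbb E\Big|\sum_jf_j\Big|^r\Big)^{1/r}\le C\Big(r\sum_j\mathbb E|f_j|^2\Big)^{1/2}+Crb .$$

## B Details for Section 4: Bounds for the Linearized Model

### B.1 Proof of Lemma 1

Let $\mathcal E$ be the intersection of the high-probability events used below.

**The spectral step.** Write $\bar A(z,x)=\lambda d\langle z,x\rangle+\chi(z,x)$. The integral operator with kernel $\bar A$ has eigenvalue $0$ in degree $0$, eigenvalue $\lambda$ in degree $1$, and eigenvalue $\mathbb E[AP_j(t)]$ in degree $j\ge2$. The kernel $\chi$ is its part in degrees at least $2$. By (5) and (6), the eigenvalues of $\chi$ are bounded in modulus by
$$\mu:=CpL/d\le C\lambda\sqrt{\Lambda/d}.$$
Also $\|\chi(\cdot,x)\|_2^2\le\|\bar A(\cdot,x)\|_2^2\le p$.

Let $X\in\mathbb R^{m\times d}$ have the points of $B_1$ as rows. Let $H$ be the Gram matrix of the functions $\chi_j=\chi(\cdot,x_j)$, $j\in B_1$. Put $s=m\lambda^2\asymp p/\kappa^2$. Then
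$$\mathbf a_z=\lambda dXz+(\chi_j(z))_j,\qquad \Gamma:=\mathbb E_z\mathbf a_z\mathbf a_z^\top=\lambda^2dXX^\top+H .$$
Apply Fact 1 to the pairs $(x_j,x_j)$, $(\chi_j,\chi_j)$ and $(\chi_j,x_j)$. The last tensor has mean zero. Using (1) and (4), we get
$$\Big\|\frac dmX^\top X-I\Big\|\le C\kappa\sqrt\Lambda,\quad \|H\|\le C(m\mu^2+p\Lambda)=o(s),\quad \|H^{1/2}X\|\le C\sqrt{\frac{mp\Lambda}d}. \tag{8}$$
Thus $U=X(X^\top X)^{-1/2}$ satisfies $\|H^{1/2}U\|\le C\kappa\sqrt{\Lambda s}$, and $\|\Gamma\|\le2s$.

By the Chernoff bound, $|\mathbf a_z|^2>3mp$ has probability at most $\exp(-mp/3)$ over $z$ and $B_1$. By Markov's inequality, its probability given $B_1$ is at most $\exp(-mp/6)$, outside an event of probability $\exp(-mp/6)$. These quantities are smaller than any fixed power of $1/n$. We may therefore apply Fact 1 to $B_2$ after truncating at this level, which gives
$$\|\widehat\Gamma-\Gamma\|\le C\sqrt{\Lambda ps}+C\Lambda p\le C\kappa\sqrt\Lambda\,s .$$

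Let $E=\widehat\Gamma-\lambda^2dXX^\top$. We have shown that $\|E\|=o(s)$ and $\|EU\|\le C\kappa\sqrt\Lambda\,s$. Let $V_\perp$ hold the remaining eigenvectors of $\widehat\Gamma$, and let $\Delta$ be the diagonal matrix of their eigenvalues. Weyl's inequality gives $\|\Delta\|\le\|E\|$. Moreover,
$$V_\perp^\top U\,(\lambda^2dX^\top X)=\Delta V_\perp^\top U-V_\perp^\top EU .$$
Since $\lambda^2dX^\top X\succeq(s/2)I$, it follows that
$$\|(I-UU^\top)V\|=\|V_\perp^\top U\|\le C\kappa\sqrt\Lambda .$$

The linear part of $\widetilde F_0$ is $\sqrt{d/m}\,V^\top X$, and all its singular values are $1+O(\kappa\sqrt\Lambda)$. The $\|\cdot\|_*$ norm of the remaining part is
$$\frac{\|H^{1/2}V\|}{\sqrt s}\le\frac{\|H^{1/2}U\|+\|H\|^{1/2}\|(I-UU^\top)V\|}{\sqrt s}\le C\kappa\sqrt\Lambda .$$
After an orthogonal alignment, then, $\|\widetilde F_0-\mathrm{id}\|_*\le C\kappa\sqrt\Lambda$.

The set $N=\{|\widetilde F_0|>2\}$ has measure at most $C\kappa^2\Lambda$. For every unit vector $v$,
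$$\mathbb E[\langle v,z\rangle^2\mathbf 1_N]\le t_1^2\,\mathbb P(N)+2n^{-200}.$$
Since $F_0-z=(\widetilde F_0-z)\mathbf 1_{N^c}-z\mathbf 1_N$, we conclude that
$$\|F_0-\mathrm{id}\|_*\le C\kappa\Lambda. \tag{9}$$

**The power step.** Condition on $B_1,B_2$, and let $Mz$ be the degree-one part of $F_0$. Harmonic projections do not increase $\|\cdot\|_*$, so $\|M-I\|\le C\kappa\Lambda$. Decompose $F_1=Mz+f_{\rm b}+f_{\rm n}$, where
$$f_{\rm b}=\frac1\lambda\int_\tau^1\varphi(t)\,T_t(F_0)_{\ge2}\,dt,\qquad f_{\rm n}=F_1-\mathbb E_{B_3}F_1 .$$

By (9), $\|f_{\rm b}\|_*\le C(\mu/\lambda)\kappa\Lambda\le\kappa$. To bound $\|f_{\rm b}\|_q$, use Lemma 4 for $t\le t_1$, and use $|(F_0)_{\ge2}|\le C$ for $t>t_1$. Since $p/\lambda\le C\sqrt d$,
$$\|f_{\rm b}\|_q\le C\Lambda^4\kappa/\sqrt d+n^{-90}\le\kappa .$$

For each fixed $z$, the vector $m\lambda f_{\rm n}(z)$ is a sum of independent centered vectors of norm at most $4$ and total variance at most $4mp$. Fact 2 gives
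$$\mathbb E_{B_3}\|f_{\rm n}\|_r^r\le(C\kappa\sqrt r)^r\qquad(2\le r\le q). \tag{10}$$
Hence $\|f_{\rm n}\|_q\le C\kappa\sqrt\Lambda$ with probability at least $1-n^{-100}$. Fact 1, applied to the pairs $(\bar A(\cdot,x_j),F_0(x_j))$, gives $\|f_{\rm n}\|_*\le C\kappa\sqrt\Lambda$.

The maps $F$ and $F_1$ differ only where $|f_{\rm b}+f_{\rm n}|\ge1/4$. By (7), this set has measure at most $n^{-100}$. Since $|F_1|\le2/\lambda\le Cn$, we obtain
$$|F-Mz|\le C|f_{\rm b}+f_{\rm n}|,\qquad \|F-F_1\|_2\le Cn^{-49}. \tag{11}$$
This proves the bounds on $u$.

**The bound on $\Xi$.** By (10) and (11), $\mathbb E[\|e\|_{12}^4\mathbf 1_{\mathcal E}]\le C\kappa^4$. Also,
$$\|\Sigma_e\|_F\le C\big(\|\Sigma_{f_{\rm b}}\|_F+\|\Sigma_{f_{\rm n}}\|_F+n^{-98}\big),\qquad \|\Sigma_{f_{\rm b}}\|_F\le\kappa^2/\sqrt d .$$

Let $Z_j:\mathbb R^d\to L^2(\mathbb S)$ be the centered version of $\bar A(\cdot,x_j)\otimes F_0(x_j)$, and let $Z=\sum_{j\in B_3}Z_j$. Then $\Sigma_{f_{\rm n}}=Z^*Z/(m\lambda)^2$, and
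$$\|Z_j\|_F^2\le Cp,\qquad \|\mathbb EZ_j^*Z_j\|\le Cp/d,\qquad \|\mathbb EZ_jZ_j^*\|\le C\lambda^2\le Cp/d .$$
Both expected operators have trace at most $Cp$, so their squared Frobenius norms are at most $Cp^2/d$.

In the expansion of $\mathbb E\operatorname{tr}[(Z^*Z)^2]$, a term vanishes if one of its indices occurs only once. The crossing terms satisfy $\operatorname{tr}[(Z_i^*Z_j)^2]\le\|Z_i^*Z_j\|_F^2$. Therefore
$$\mathbb E\|Z^*Z\|_F^2\le Cmp^2+m^2\|\mathbb EZ_j^*Z_j\|_F^2+2m^2\|\mathbb EZ_jZ_j^*\|_F^2\le Cm^2p^2/d .$$
Thus $\mathbb E\|\Sigma_{f_{\rm n}}\|_F^2\le C\kappa^4/d$, and $\mathbb E[\Xi^2\mathbf 1_{\mathcal E}]\le CL\kappa^4=C\delta^2$. $\square$

### B.2 Proof of Lemma 2

Since $F=M(z+e)$ and $\frac12\le|F|\le2$, we have $\frac13\le|z+e|\le3$. Define
$$\alpha(z)=\frac{|e(z)|^2}{|z+e(z)|^2},\qquad h^\circ(z)=M^{-\top}\big(z-e(z)+\alpha(z)(z+e(z))\big).$$
Then $\langle h^\circ,F\rangle=1-|e|^2+|e|^2=1$. Both $h^\circ(z)$ and $h_0(z)$ lie within $C(\|M-I\|+|e(z)|)$ of $z$, which gives the stated bounds on $h^\circ$.

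Expanding the definition of $[h^\circ]$,
$$\xi=-\langle e(z),e(x)\rangle+\tfrac12(\alpha(z)+\alpha(x))\,\langle z+e(z),\,x+e(x)\rangle .$$
Hence $|\xi|\le C|\langle e(z),e(x)\rangle|+C\xi_2$, where
$$\xi_2=\big(|e(z)|^2+|e(x)|^2\big)\big(|t|+|\langle e(z),x\rangle|+|\langle z,e(x)\rangle|\big).$$
Because $|e|\le4$, the second factor has $L^6$ norm at most $C(|t|+d^{-1/2})$ given $t$. Hölder's inequality gives
$$(\mathbb E_t\xi_2^3)^{1/3}\le C\|e\|_{12}^2\,(|t|+d^{-1/2}). \tag{12}$$

For the other term, the matrix $T_{-t}(ee^\top)$ is positive semidefinite, and adding it cancels the degree-one component:
$$T_t(ee^\top)\preceq(T_t+T_{-t})(ee^\top)=2\Sigma_e+S_t,\qquad S_t=(T_t+T_{-t})(ee^\top)_{\ge2}.$$
By (6), $\|S_t\|_2\le C(t^2+1/d)\|e\|_4^2$. We may therefore take
$$\sigma_1(z)^2=C\,e(z)^\top\Sigma_e\,e(z),\qquad \sigma_2(z,t)^2=C|e(z)|^2\|S_t(z)\|_F+C\,\mathbb E[\xi_2^2\mid z,t].$$
Then $\|\sigma_1\|_2\le C\|\Sigma_e\|_F$. Hölder's inequality with $\frac1{12}+\frac14=\frac13$, together with Jensen's inequality and (12), gives
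$$\|\sigma_2(\cdot,t)\|_3\le C\|e\|_{12}^2(|t|+d^{-1/2})\le C\omega(t)\,\Xi/\sqrt d.\qquad\square$$

### B.3 Proof of Lemma 3

Let $W=\|w\|_2$. The claim is trivial unless $d\|B-B^\top\|_F^2<W^2$, so assume this. Put $f=w/W$ and
$$Y=\sqrt d\,\langle f(z),x\rangle+\sqrt d\,\langle z,f(x)\rangle=2\sqrt d\,\ell_0/W .$$
Since $f$ is tangent, $\mathbb E_tY=0$. Define
$$\pi(b)=\inf_{\tau\le t\le\tau+a_0}\mathbb P_t(-Y>b).$$
The main task is to prove
$$\int_0^\infty b\,\pi(b)\,db\ge c. \tag{13}$$

**The second moment.** Let $G(t)=d\,\mathbb E_t[\langle f(z),x\rangle\langle z,f(x)\rangle]$. Then
$$\mathbb E_tY^2=\frac{2d(1-t^2)}{d-1}+2G(t),$$
and $|G(t)|\le2$ for every $t$ by Cauchy–Schwarz.

The integrand of $G$ is the Frobenius inner product of $f(z)z^\top$ and $xf(x)^\top$. Hence $G=\sum_j\gamma_jP_j$, where
$$\sum_j|\gamma_j|\le d,\qquad \gamma_0=\frac{d\,\langle B,B^\top\rangle}{W^2}\ge-\frac{d\,\|B-B^\top\|_F^2}{4W^2}\ge-\frac14 .$$
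For $|t|\le d^{-1/3}$, (6) bounds the sum over $j\ge3$ by $C$. The quadratic polynomial $\gamma_0+\gamma_1t+\gamma_2P_2(t)$ is therefore bounded by $C$ on this interval. This forces $|\gamma_1|\le Cd^{1/3}$ and $|\gamma_2|\le Cd^{2/3}$. For $|t|\le t_1$ we obtain
$$|G(t)-\gamma_0|\le C\big(d^{1/3}t_1+d^{2/3}t_1^2+dt_1^3\big)=o(1).$$
Consequently $1\le\mathbb E_tY^2\le9$ on $[\tau,\tau+a_0]$.

Split $f=f_1+f_2$ with $f_2=f\mathbf 1\{|f|>b_0\}$, and split $Y=Y_1+Y_2$ accordingly. Let $\vartheta=\|f_2\|_2$. We choose absolute constants $\vartheta_0$, $b_1$ and $b_0$, in that order.

**Case I: $\vartheta\le\vartheta_0$.** We have
$$\mathbb E_tY_2^2\le9\vartheta^2,\qquad \mathbb E_t|Y_2|\le3\vartheta^2/b_0,\qquad \mathbb E_tY_1^4\le Cb_0^2 .$$
If $\vartheta_0\le1/6$, then $\mathbb E_tY_1^2\ge1/4$, and so
$$\mathbb E_t|Y_1|\ge(\mathbb E_tY_1^2)^{3/2}(\mathbb E_tY_1^4)^{-1/2}\ge c/b_0 .$$
For a small $\vartheta_0$ that does not depend on $b_0$, this gives $\mathbb E_t|Y|\ge c'/b_0$. Since $Y$ is centered, its negative part has mean at least $c'/(2b_0)$. The Paley–Zygmund inequality gives $\pi(c'/(4b_0))\ge c''/b_0^2$, and (13) follows.

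**Case II: $\vartheta>\vartheta_0$.** Let $\nu(b)=\mathbb P(|f(z)|>b)$, and fix $b\ge b_0$. Given $z$ and $t$, the variable $\sqrt d\langle f(z),x\rangle/|f(z)|$ is asymptotically standard normal. Hence the event
$$|f(z)|>b,\qquad \sqrt d\,\langle f(z),x\rangle<-b/2$$
has $\mathbb P_t$-probability at least $\nu(b)/4$. On this event $-Y>b/4$, unless one of the following occurs.

- Both $|f(z)|$ and $|f(x)|$ exceed $b/b_1$. By (6) with $J=1$, this has probability at most $\nu(b/b_1)^2+o(1)\,\nu(b/b_1)$. Here $\nu(b/b_1)\le b_1^2/b_0^2$.
- We have $|f(x)|\le b/b_1$ and $\sqrt d\langle z,f(x)\rangle>b/4$. By Markov's inequality given $(x,t)$, this has probability at most $Cb^{-4}\,\mathbb E[|f|^4\mathbf 1\{|f|\le b/b_1\}]$.

We sum these bounds over $b$ with the positive linear functional
$$\mathcal J(\phi)=b_0^2\phi(b_0)+\int_{b_0}^\infty2b\,\phi(b)\,db .$$
It satisfies $\mathcal J(\nu)=\vartheta^2$ and $\mathcal J(\nu(\cdot/b_1))\le b_1^2$. Its value on the bound in the second item is at most $C/b_1^2$. Since $\pi$ is nonincreasing,
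$$32\int_0^\infty b\,\pi(b)\,db\ge\mathcal J(\pi(\cdot/4))\ge\frac{\vartheta_0^2}4-\frac C{b_1^2}-b_1^2\Big(\frac{b_1^2}{b_0^2}+o(1)\Big).$$
Taking $b_1$ large and then $b_0$ large proves (13).

**Conclusion.** We have
$$\mathbb E_t\psi(-\ell_0-3a)=\int_0^\infty\psi'(y-3a)\,\mathbb P_t(-\ell_0>y)\,dy .$$
For $y\ge0$,
$$\int_0^{a_0}\psi'(y-3a)\,da=\tfrac13\big(\psi(y)-\psi(y-3a_0)\big)\ge y/3 .$$
By (3), (4) and (13),
$$\mathbb E[A\psi(-\ell_0-3a)]\ge c\rho\int_0^\infty y\,\pi(2\sqrt d\,y/W)\,dy\ge c'\lambda W^2.\qquad\square$$

## C Details for Section 5: Proof of Theorem 1

Condition on $B_1,B_2,B_3$ and assume $\mathcal E$. Expectations below are over the vertices of $B_4$ already used and over the independent points $z,x$. The next vertex of $B_4$ is independent of $h_k$, so it plays the role of $x$. By (1) and (4), $k_0\asymp d/p=o(n)$. Hence $1/n\le\eta_k\le a_0/4$.

Choose a skew-symmetric $\Omega_k$ to minimize the $L^2$ norm of
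$$w_k=h_k-h^\circ-\Omega_kF,$$
and put $D_k=\mathbb E\|w_k\|_2^2$. Then $w_k(z)\perp F(z)$. Minimality implies that $\mathbb E_z[w_k(z)F(z)^\top]$ is symmetric.

We drop the index $k$ from $w_k$ and $\eta_k$, and write
$$\ell=[w](z,x),\qquad y=\tau-[h_k](z,x)=-a-\xi-\ell,\qquad r=A\,g(y).$$
The variable $r$ is symmetric in $z$ and $x$, and $|F|\le2$. Keeping the same $\Omega_k$ at the next step gives
$$D_{k+1}\le\mathbb E|w(z)+\eta r\Pi_zF(x)|^2\le D_k-2\eta\,\mathbb E\big[r(-\ell-2\eta r)\big]. \tag{14}$$

**Step 1: a crude bound at every point.** We show that
$$\mathbb E\big[|w_k(z)|^2\mid z\big]\le Cn^2\qquad\text{for all }z\text{ and }k. \tag{15}$$
Put $v_k=h_k-h_0$, so that $v_k\perp F$ and
$$|v_{k+1}(z)|^2-|v_k(z)|^2\le2\eta r\big(\langle v_k(z),F(x)\rangle+2\eta r\big).$$
When $r>0$, we have $[v_k]\le5-y$ and $\eta r\le(1+y)/4$.

After averaging over $z$ and $x$, symmetry allows us to replace the inner product by $[v_k]$. The increment is then at most $C$, so $\mathbb E\|v_k\|_2^2\le Cn$.

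For fixed $z$, use instead $\langle v_k(z),F(x)\rangle\le10-2y+2|v_k(x)|$. The increment is at most $C(1+|v_k(x)|^2)$, so $\mathbb E[|v_k(z)|^2\mid z]\le Cn^2$.

Finally, $\Sigma_F\succeq I/(4d)$ implies $|\Omega_kF(z)|^2\le16d\,\|h_k-h^\circ\|_2^2$. This proves (15).

**Step 2: replacing $F$ by the identity.** Let $w_\perp=w-\langle w,z\rangle z$. Define $\ell_0$ and $B$ from $w_\perp$ as in Lemma 3. Since $\langle w(z),z\rangle=-\langle w(z),u(z)\rangle$,
$$\ell_1:=\ell-\ell_0=\tfrac12\langle w(z),u(x)-tu(z)\rangle+\tfrac12\langle w(x),u(z)-tu(x)\rangle .$$
As in Appendix B.2,
$$T_t(uu^\top)\preceq2\Sigma_u+(T_t+T_{-t})(uu^\top)_{\ge2}.$$
Fix $|t|\le t_1$ and recall that $|u|\le3$. Lemmas 1 and 4, together with (7), show that outside a set of $z$ of measure $3n^{-100}$,
$$\|T_t(uu^\top)(z)\|+t^2|u(z)|^2\le\frac{C\Lambda^5\kappa^2}d\le\frac{C}{\Lambda^5d}.$$
On the exceptional set we use (15). This gives
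$$\mathbb E_t\ell_1^2\le s_1^2:=\frac{CD_k}{\Lambda^5d}+n^{-90}\qquad(|t|\le t_1). \tag{16}$$
For $t>t_1$ we use $\mathbb E_t\ell_1^2\le Cn^2$. This range contributes less than $n^{-100}$ to each expectation involving $\ell_1$ below.

Next,
$$B=\mathbb E_z[wF^\top]-\mathbb E_z[\langle w,z\rangle zz^\top]-\mathbb E_z[wu^\top].$$
The first two matrices are symmetric, and the third has Frobenius norm at most $\|w\|_2\|u\|_*/\sqrt d$. Hence $d\|B-B^\top\|_F^2=o(1)\|w\|_2^2$. By (7) and (15), we also have $\mathbb E\langle w(z),u(z)\rangle^2\le o(1)D_k+n^{-90}$. Applying Lemma 3 to $w_\perp$ and taking expectations gives
$$\mathbb E[A\psi(-\ell_0-3a)]\ge c\rho D_k/d-n^{-80}. \tag{17}$$

**Step 3: a pointwise inequality.** Put $\theta=|\xi|+2\eta$ and $I_\theta=\mathbf 1\{0\le a\le2\theta\}$. We claim that, whenever $A=1$,
$$r(-\ell-2\eta r)\ge\tfrac1{16}\psi(-\ell-2a)-C(|\ell|+\eta)I_\theta-C\theta^2/a_0. \tag{18}$$
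Because $\eta\le a_0/4$, the left side is at least $g(y)(y/2+a-\theta)$. There are three cases.

- Suppose $a>2\theta$. Then $y\ge-\ell-2a$, and the left side is at least $\psi(y)/2$.
- Suppose $a\le2\theta$ and $-\ell\ge8\theta$. Then $y\ge\max\{|\ell|/2,5\theta\}$, and the left side is at least $\psi(y)/4\ge\psi(|\ell|)/16$.
- Suppose $a\le2\theta$ and $-\ell<8\theta$. Then $\psi(-\ell-2a)\le|\ell|+64\theta^2/a_0$. If $r\ne0$, then $|\ell|\le8\theta$ and $r\le1+9\theta/a_0$. The left side therefore has modulus at most $|\ell|+4\eta+C\theta^2/a_0$.

This proves (18). We will combine it with
$$\psi(-\ell_0-3a)\le4\psi(-\ell-2a)+4\psi(|\ell_1|-a), \tag{19}$$
which holds because $\psi$ is nondecreasing and $\psi(2y)\le4\psi(y)$.

**Step 4: the error terms.** Put $\beta=\eta+\Xi/\sqrt d\ge1/n$. Lemma 2 gives $\mathbb E_t\theta^2\le C\beta^2\omega(t)^2$. By (4) and (5),
$$\mathbb E[A\theta^2]/a_0\le C\rho\beta^2. \tag{20}$$

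Define
$$\Upsilon(z)=\int_\tau^1\varphi(t)\,\mathbb P(I_\theta=1\mid z,t)^{3/4}\,dt .$$
If $I_\theta=1$ and $a>8\eta$, then $|\xi|\ge a/4$. Chebyshev's inequality and Lemma 2 give
$$\mathbb P(I_\theta=1\mid z,t)^{3/4}\le\mathbf 1\{a\le8\eta\}+C\min\{1,\sigma_1(z)/a\}^{3/2}+C\min\{1,\sigma_2(z,t)/a\}^{3/2}.$$
The first two terms contribute at most $C\rho(\eta+\sigma_1(z))$ to $\Upsilon(z)$. For fixed $t$, the third has $L^2$ norm at most $C\min\{1,\|\sigma_2(\cdot,t)\|_3/a\}^{3/2}$. Minkowski's inequality and (5) now give $\|\Upsilon\|_2\le C\rho\beta$.

Given $w$, $z$ and $t$, the variable $\langle w_\perp(z),x\rangle$ has $L^4$ norm at most $C|w(z)|/\sqrt d$. Hölder's inequality and the symmetry of $I_\theta$ give
$$\mathbb E[|\ell_0|I_\theta]\le\frac C{\sqrt d}\,\mathbb E[|w(z)|\Upsilon(z)]\le C\rho\beta\sqrt{D_k/d},\qquad \eta\,\mathbb EI_\theta\le C\rho\beta^2. \tag{21}$$

For the terms involving $\ell_1$, (16) gives, for $\tau\le t\le t_1$,
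$$\mathbb E_t[|\ell_1|I_\theta]\le Cs_1\min\{1,\beta\omega(t)/a\},\qquad \mathbb E_t\psi(|\ell_1|-a)\le\min\{s_1,s_1^2/a\}+s_1^2/a_0 .$$
Integrate these bounds against $\varphi$. The resulting logarithms are $O(\Lambda)$, since $\beta$ and $s_1$ are at least $n^{-45}$. Thus
$$\mathbb E[|\ell_1|I_\theta]+\mathbb E[A\psi(|\ell_1|-a)]\le C\rho\Lambda(s_1\beta+s_1^2)+2n^{-100}. \tag{22}$$

**Step 5: the recursion.** Combining (17)–(22) gives
$$\mathbb E[r(-\ell-2\eta r)]\ge\rho\Big(\frac{cD_k}d-C\beta\sqrt{\frac{D_k}d}-C\beta^2-C\Lambda^2s_1^2\Big)\ge\rho\Big(\frac{c'D_k}d-C'\beta^2\Big).$$
Here we used $\Lambda^2s_1^2\le o(1)D_k/d+n^{-80}$, and absorbed the negative powers of $n$ into $\rho\beta^2\ge cn^{-3}$.

Since $\rho\asymp d\lambda$, substituting into (14) proves (2). The constant $c_1$ does not depend on $K$, and we may assume $c_1\le1$. Take $K=3/c_1$ and write $j=k+k_0$. Then
$$D_{k+1}\le\Big(1-\frac3j\Big)D_k+\frac Cj\Big(\frac d{\lambda^2j^2}+\Xi^2\Big).$$
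Initially, $D_0\le C\kappa^2\Lambda^2\le1/L\asymp d/(\lambda k_0)^2$. Since $(1-2/j)j^{-2}\le(j+1)^{-2}$, induction gives
$$D_k\le C'\Big(\frac d{\lambda^2(k+k_0)^2}+\Xi^2\Big).$$
By (4), $D_m\le C(\delta^2+\Xi^2)$.

The two target points are independent of all the batches. Before clipping, the error of the estimate is $\xi+[w_m]$. Lemma 2 and $\mathbb Et^2=1/d$ give $d\,\mathbb E\xi^2\le C\Xi^2$. The bound $\Sigma_F\preceq4I/d$ gives $d\,\mathbb E\big([w_m]^2\big)\le4D_m$. Clipping does not increase the error.

Finally, average over $B_1,B_2,B_3$ and apply Lemma 1. The complement of $\mathcal E$ contributes at most $Cdn^{-10}\le\delta^2$. $\square$

## D Details for Section 6: Lower Bound

### D.1 Proof of Theorem 2

By exchangeability, $R=d\,\mathbb E\operatorname{Var}(\langle x_1,x_2\rangle\mid\text{graph})$, which is nonincreasing in $n$. It therefore suffices to treat $n\ge C_1d$ for a large constant $C_1$. Smaller $n$ then follow with a smaller constant $c$. By the covariance bound for sub-Gaussian vectors [21, Theorem 4.6.1],
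$$\frac1{n-1}\sum_{j\ge2}x_jx_j^\top\succeq\frac I{2d}\qquad\text{with probability at least }3/4. \tag{23}$$

Let $r=c_0\min\{1,d/(np)\}/\sqrt L$ for a small constant $c_0$. Generate $x_1$ as
$$x_1=\sqrt{1-r^2}\,z+rv,$$
where $z$ is uniform on $\mathbb S$ and $v$ is uniform on the unit sphere of $z^\perp$. Then $x_1$ is uniform. Reveal $\mathcal S=(z,x_2,\dots,x_n)$ to the estimator. The only remaining observations are the bits $A(x_1,x_j)$.

Put $t_j=\langle z,x_j\rangle$ and $y_j=\sqrt{1-r^2}\,t_j-\tau$. Given $\mathcal S$, the variable $\langle x_1,x_j\rangle-\tau$ has the law of $y_j+r\sqrt{1-t_j^2}\,\zeta$. The less likely value of the $j$th bit therefore has probability at most $\exp(-(d-1)y_j^2/(2r^2))$. The entropy of a bit, in nats, is at most twice the square root of the probability of its less likely value.

We have $|t_j-\tau|\le2|y_j|+r^2\tau$ and $r^2L\le1$. By (3), the density of $y_j$ at $y$ is at most $C\rho\exp(C|y|/a_0)$. Hence the mutual information $\mathcal I$ between $v$ and the graph, given $\mathcal S$, satisfies
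$$\mathcal I\le Cn\rho\int_{\mathbb R}\exp\Big(\frac{C|y|}{a_0}-\frac{(d-1)y^2}{4r^2}\Big)dy\le\frac{Cn\rho r}{\sqrt d}\le Cnp\sqrt L\,r\le\frac d{100}.$$
The second inequality uses $r^2/(da_0^2)=r^2L\le1$, and the last holds for small $c_0$.

Let $\hat v$ be the posterior mean of $v$ given $\mathcal S$ and the graph. A fixed ball of radius $1/4$ meets the sphere of $z^\perp$ within a cap of the form $\{\langle v,v_0\rangle\ge\sqrt{15}/4\}$. Such a cap has measure at most $\exp(-d/3)$. Fano's inequality gives
$$\mathbb P(|v-\hat v|\le1/4)\le\frac{\mathcal I+\log2}{d/3}\le\frac14 .$$
Thus, with probability at least $1/2$, both (23) and $|v-\hat v|>1/4$ hold. The posterior mean is the optimal estimator given the extra information, so
$$R\ge\frac d{n-1}\sum_{j\ge2}r^2\,\mathbb E\langle v-\hat v,x_j\rangle^2\ge\frac{r^2}{64}.\qquad\square$$

### D.2 Proof of Corollary 1

The statement about $R$ follows from Theorems 1 and 2. For $R_{\rm pos}$, let $X\in\mathbb R^{n\times d}$ have all the latent points as rows. By Fact 1, with probability at least $1-n^{-10}$, its squared singular values lie in $[n/(2d),2n/d]$. Call this event $\mathcal E'$.

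For the upper bound, give $\widehat X$ a unit diagonal, and let $\widehat Y\widehat Y^\top$ be a nearest positive semidefinite matrix of rank at most $d$. This at most doubles the Frobenius error. By [20, Lemma 5.4],
$$\min_Q\|\widehat Y-XQ\|_F^2\le\frac{\|\widehat Y\widehat Y^\top-XX^\top\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(X)^2}.$$
Projecting the rows of $\widehat Y$ onto the unit ball does not increase the loss, and it bounds the loss by $4$ outside $\mathcal E'$. Theorem 1 now gives $R_{\rm pos}\le C\delta^2$.

For the lower bound, take any estimator $\widehat Y$ of the positions and clip its singular values at $2\sqrt{n/d}$. On $\mathcal E'$ this is the projection onto a convex set containing every $XQ$, so the loss does not increase. On the same event,
$$\|\widehat Y\widehat Y^\top-XX^\top\|_F\le4\sqrt{n/d}\ \min_Q\|\widehat Y-XQ\|_F .$$
Clipping the entries of $\widehat Y\widehat Y^\top$ to $[-1,1]$ gives $R\le32R_{\rm pos}+4dn^{-10}$. Theorem 2 then gives $R_{\rm pos}\ge c\delta^2$. $\square$
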